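# Conditional mean-field FBSDEs with regime switching under domination-monotonicity conditions: unique solvability by one contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by a Stackelberg game, Huang, Li, Xu and Zheng established existence, uniqueness and stability for two fully coupled conditional mean-field forward-backward stochastic differential equations with regime switching, under Lipschitz and domination-monotonicity conditions. We give a short direct proof of their theorem. Taking the drifts, diffusion coefficients and boundary values as unknowns, we show that an explicit linear multiplier turns the system into a strongly monotone equation. A single contraction then solves it on any finite horizon, with no continuation and no earlier solvability theorem for coupled equations. Under sign and finiteness conditions, we also recover the open-loop equilibrium of the underlying linear-quadratic game.

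**Key words.** forward-backward stochastic differential equation, regime switching, conditional mean-field, monotone operator, Stackelberg game

**MSC codes.** 60H10, 47H05, 91A15, 93E20

## 1. Introduction

### 1.1. Motivation

A regime switching diffusion describes a system whose continuous motion is governed by an environment that changes abruptly, such as a market passing between bull and bear phases. Huang et al. [5] used such a model for green subsidies, with a government as the leader and two firms as followers in a zero-sum game. The followers' response is described by a conditional mean-field forward-backward stochastic differential equation (CMF-FBSDE), and the leader's optimality condition adds a second one. The main theorem of [5], Theorem 2.1 there, is the well-posedness of a nonlinear system of two such blocks.

The two blocks are monotone in opposite directions, and a third monotonicity condition links them. All three conditions may be degenerate. Our starting point is that, by Itô's formula, the operator which integrates prescribed coefficients is skew-adjoint. Each monotonicity condition amounts to testing the equation against this operator. Adding a skew-adjoint operator to a positive definite one never destroys injectivity, so these tests can be added to a weighted $L^2$ test with coefficients as large as we please. A suitable sum is coercive.

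### 1.2. Notations and problem formulation

#### 1.2.1. Notations

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion, and let $\alpha$ be an independent Markov chain on a finite set $\mathcal M$ with generator $(\lambda_{ik})$. The augmented filtrations of $(W,\alpha)$ and of $\alpha$ are $(\mathcal F_t)$ and $(\mathcal F^\alpha_t)$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F^\alpha_{t-}]$ and $\widehat h(t)=\mathbb E_th(t)$, taking a predictable version. Thus $\mathbb E|\widehat h(t)|^2\le\mathbb E|h(t)|^2$. A dot denotes the Euclidean inner product.

For $i\ne k$, let $M_{ik}$ be the compensated number of jumps of $\alpha$ from $i$ to $k$. For a predictable family $\tilde z=(\tilde z_{ik})$, put
$$\tilde z\bullet dM=\sum_{i\ne k}\tilde z_{ik}\,dM_{ik},\qquad |\tilde z(t)|^2=\sum_{i\ne k}\lambda_{ik}\mathbf 1_{\{\alpha_{t-}=i\}}|\tilde z_{ik}(t)|^2 .$$
We use the martingale representation theorem (see, e.g., [2]). It states that every square-integrable $(\mathcal F_t)$-martingale $Y$ satisfies $dY=z\,dW+\tilde z\bullet dM$ for a predictable pair $(z,\tilde z)$ with
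$$\mathbb E|Y(T)-Y(0)|^2=\mathbb E\int_0^T(|z|^2+|\tilde z|^2)dt .$$
The pair is unique once pairs at distance zero in this norm are identified.

We need three spaces. All components are $\mathbb R^n$-valued, and all processes are progressively measurable.

- $\mathcal E$ consists of $\pi=(x,y,z,\tilde z)$, with $x$ continuous, $y$ càdlàg and $\tilde z$ predictable, such that
$$\|\pi\|_{\mathcal E}^2=\mathbb E\Big[\sup_t|x|^2+\sup_t|y|^2+\int_0^T(|z|^2+|\tilde z|^2)dt\Big]<\infty .$$
- $\mathcal D$ consists of $v=(\kappa,\eta,\gamma;\xi,\varphi)$, with $\kappa$ $\mathcal F_0$-measurable and $\xi$ $\mathcal F_T$-measurable, such that
$$\|v\|_{\mathcal D}^2=\mathbb E\Big[|\kappa|^2+|\xi|^2+\Big(\int_0^T|\eta|dt\Big)^2+\Big(\int_0^T|\varphi|dt\Big)^2+\int_0^T|\gamma|^2dt\Big]<\infty .$$
- $\mathcal H$ is the Hilbert space, continuously embedded in $\mathcal D$, with inner product $\langle\cdot,\cdot\rangle$ and norm
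$$\|v\|^2=\mathbb E\Big[|\kappa|^2+|\xi|^2+\int_0^T(|\eta|^2+|\gamma|^2+|\varphi|^2)dt\Big].$$

On $\mathcal E^2$, $\mathcal D^2$ and $\mathcal H^2$, the squared norms of the two blocks are added.

#### 1.2.2. Problem formulation

The linear-quadratic (LQ) game behind the theorem has the scalar state equation
$$dx=(Ax+\bar A\widehat x+B_Fu_F+B_Lu_L+b)dt+(Cx+\bar C\widehat x+D_Fu_F+D_Lu_L+\sigma)dW,\quad x(0)=x_0, \tag{1.1}$$
and, for $k=F,L$, the costs
$$J_k=\frac12\mathbb E\Big[\int_0^T\big(Q_kx^2+\bar Q_k\widehat x^2+u_k^\top R_ku_k\big)dt+G_kx(T)^2+\bar G_k\widehat x(T)^2\Big]. \tag{1.2}$$
The controls $u_L$ and $u_F=(u_{F,1},u_{F,2})$ and the terms $b,\sigma$ are square-integrable progressively measurable processes. The weights $G_k,\bar G_k$ are functions of $\alpha_T$. The other coefficients are bounded deterministic functions of $(t,\alpha_{t-})$, and $R_k$ is symmetric.

Given $u_L$, the followers seek an open-loop saddle point of $J_F$, with $u_{F,1}$ minimizing and $u_{F,2}$ maximizing. The leader minimizes $J_L$ along this response. An optimal $u_L$, together with the response to it, is an *open-loop Stackelberg equilibrium*.

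### 1.3. Literature review and contributions of this paper

Hu and Peng [4], Yong [12] and Peng and Wu [9] solved monotone FBSDEs by continuation. One deforms a solvable equation into the given one, and applies Itô's formula to the product of the forward and backward states to obtain estimates that are uniform along the deformation. Yu [13] developed the domination-monotonicity framework, and Tian and Yu [10] extended it to mean-field equations. Li and Yu [7] and Tian and Yu [11] studied the multi-block systems arising from Stackelberg games.

Huang et al. [5] added conditional expectations and regime switching. Their proof starts from a well-posedness theorem for one block, for which they refer to earlier continuation arguments and omit the details. It then constructs a reference system, derives a uniform estimate by applying the one-block theorem twice, and runs a further continuation for the pair.

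Hilbert space methods have also been used. Meynard [8] characterized solutions of monotone mean-field FBSDEs with additive noise by monotone variational inequalities, and obtained geometrically convergent iterations under strong monotonicity. Keyworth [6] used a duality relation to write a system with no forward diffusion term as a fixed point problem, and proved existence by continuation. These are the closest works in method that we know. The systems studied there do not include the two-block system (2.1) below.

Several of our ingredients are classical. The Itô duality is that of [4, 9], and the exponential weights are as in El Karoui et al. [3]. The contraction for a strongly monotone map is Zarantonello's [14]. Restoring coercivity by an operator acting on the test function is known in elliptic theory as $T$-coercivity [1]. What this paper adds is the multiplier (A.8), which has the following consequences.

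- Existence, uniqueness and stability in [5, Theorem 2.1] all follow from one inequality, (A.9). No one-block theorem, reference system or continuation is needed. We do not even use the solvability of Lipschitz SDEs or BSDEs.
- Under the same assumptions, the solution is the limit of one geometrically convergent iteration. Each step only evaluates the coefficients and integrates known processes forward and backward.
- The stability constant does not depend on bounds for the matrices in the domination-monotonicity conditions.

Section 2 states the theorem, Section 3 applies it to the game, and Section 4 concludes. The whole proof of the theorem is in Appendix A, and the application is verified in Appendix B.

## 2. Unique solvability of CMF-FBSDEs with regime switching

Write $\Theta_j=(x_j,y_j,z_j)$, $\Theta=(\Theta_1,\Theta_2)$, $\mathbf x=(x_1,x_2)$ and $\mathbf y=(y_1,y_2)$. The system is
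$$\left\{\begin{aligned}
dx_j&=b_j(t,\Theta,\widehat\Theta,\alpha_{t-})dt+\sigma_j(t,\Theta,\widehat\Theta,\alpha_{t-})dW,\\
dy_j&=g_j(t,\Theta,\widehat\Theta,\alpha_{t-})dt+z_j\,dW+\tilde z_j\bullet dM,\\
x_j(0)&=\Psi_j(\mathbf y(0)),\qquad y_j(T)=\Phi_j(\mathbf x(T),\widehat{\mathbf x}(T),\alpha_T),\qquad j=1,2 .
\end{aligned}\right. \tag{2.1}$$
Set $\Gamma_j=(g_j,b_j,\sigma_j)$. In this section, a coefficient without an index denotes the pair, as in $\Gamma=(\Gamma_1,\Gamma_2)$.

For two sets of state arguments, $\Delta$ denotes the difference of the arguments or of the values of a coefficient. We also use three partial increments, in which the remaining arguments are fixed at arbitrary values:

- $\Delta_j$, when only $(\Theta_j,\widehat\Theta_j)$ changes;
- $\Delta_j^x$, when only $(x_j,\widehat x_j)$ changes;
- $\Delta_j^{yz}$, when only $(y_j,z_j,\widehat y_j,\widehat z_j)$ changes.

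**Assumption (A1).** For fixed state arguments and regime, $\Psi$ is deterministic, $\Phi$ is $\mathcal F_T$-measurable and $\Gamma$ is progressively measurable. At the zero state, $(\Psi_j,b_j,\sigma_j;\Phi_j,g_j)\in\mathcal D$ in every regime. For some $L\ge1$,
$$|\Delta\Psi|\le L|\Delta\mathbf y|,\qquad|\Delta\Phi|\le L(|\Delta\mathbf x|+|\Delta\widehat{\mathbf x}|),\qquad|\Delta\Gamma|\le L(|\Delta\Theta|+|\Delta\widehat\Theta|).$$

**Assumption (A2).** There are constants $\mu_2,K_0,K_0'>0$ and $\mu_1,\nu_1\ge0$, with exactly one of $\mu_1,\nu_1$ positive, and matrices defining the quantities
$$\begin{aligned}
d_j^M&=|\widetilde M_1\Delta y_j|,& d_j^B&=|\widetilde B_1\Delta y_j+\widetilde B_1'\Delta\widehat y_j+\widetilde C_1\Delta z_j+\widetilde C_1'\Delta\widehat z_j|,\\
d_j^G&=|\widetilde G_1\Delta x_j+\widetilde G_1'\Delta\widehat x_j|,& d_j^A&=|\widetilde A_1\Delta x_j+\widetilde A_1'\Delta\widehat x_j|,
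\end{aligned}$$
$$\ell^M=|\widetilde M_2\Delta y_2|,\qquad \ell^G=|\widetilde G_2\Delta x_2+\widetilde G_2'\Delta\widehat x_2|,\qquad \ell^L=|\widetilde L_2\Delta\Theta_2+\widetilde L_2'\Delta\widehat\Theta_2| .$$
Here the $\widetilde M_j$ are constant, the $\widetilde G_j,\widetilde G_j'$ depend on the regime $i$, and the others depend on $(t,i)$. The following conditions hold for all $(t,i)$ and $j=1,2$.

1) *Domination.* Pointwise,
$$\begin{cases}
|\Delta_j\Psi_j|\le d_j^M/\mu_1,\quad|\Delta_j^{yz}b_j|\le d_j^B/\mu_1,\quad|\Delta_j^{yz}\sigma_j|\le d_j^B/\mu_1&\text{if }\mu_1>0,\\
|\Delta_j\Phi_j|\le K_0'd_j^G,\quad|\Delta_j^xg_j|\le K_0'd_j^A&\text{if }\nu_1>0,
\end{cases} \tag{2.2}$$
$$|\Delta_2\Psi_1|\le K_0\ell^M,\qquad|\Delta_2\Phi_1|\le K_0\ell^G,\qquad|\Delta_2\Gamma_1|\le K_0\ell^L . \tag{2.3}$$

2) *Monotonicity.* With $s_1=1$, $s_2=-1$, and $\Lambda$ the exchange of the two blocks,
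$$\left\{\begin{aligned}
s_j\,\Delta_j\Psi_j\cdot\Delta y_j&\le-\mu_1(d_j^M)^2,\\
s_j\,\mathbb E_T[\Delta_j\Phi_j\cdot\Delta x_j]&\ge\nu_1\mathbb E_T[(d_j^G)^2],\\
s_j\,\mathbb E_t[\Delta_j\Gamma_j\cdot\Delta\Theta_j]&\le-\mathbb E_t[\nu_1(d_j^A)^2+\mu_1(d_j^B)^2],
\end{aligned}\right. \tag{2.4}$$
$$\left\{\begin{aligned}
\Delta\Psi\cdot\Lambda\Delta\mathbf y&\le-\mu_2(\ell^M)^2,\\
\mathbb E_T[\Delta\Phi\cdot\Lambda\Delta\mathbf x]&\ge\mu_2\mathbb E_T[(\ell^G)^2],\\
\mathbb E_t[\Delta\Gamma\cdot\Lambda\Delta\Theta]&\le-\mu_2\mathbb E_t[(\ell^L)^2].
\end{aligned}\right. \tag{2.5}$$
Under $\mathbb E_t$, the arguments are square-integrable $\mathcal F_t$-measurable random variables, and the hatted arguments are their conditional expectations.

**Theorem 2.1.** *Under (A1) and (A2), system (2.1) has exactly one solution $\pi=(\pi_1,\pi_2)\in\mathcal E^2$, where $\pi_j=(x_j,y_j,z_j,\tilde z_j)$. If $\pi'\in\mathcal E^2$ solves (2.1) for coefficients $(\Psi',\Phi',\Gamma')$ satisfying (A1), then*
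$$\|\pi-\pi'\|_{\mathcal E}^2\le K\,\mathbb E[\mathcal J], \tag{2.6}$$
*where, with all coefficients evaluated along $\pi'$,*
$$\mathcal J=|\Psi-\Psi'|^2+|\Phi-\Phi'|^2+\Big(\int_0^T|g-g'|dt\Big)^2+\Big(\int_0^T|b-b'|dt\Big)^2+\int_0^T|\sigma-\sigma'|^2dt .$$
*The constant $K$ depends only on $T,L,\mu_1,\nu_1,\mu_2,K_0,K_0'$.*

*Proof:* See Appendix A. □

**Remark 2.1.** This contains [5, Theorem 2.1]. That statement also assumes the second line of (2.2) when $\mu_1>0$, and (A2) for the primed coefficients; neither is needed here. The equation determines $\tilde z_{ik}$ only where the intensity $\lambda_{ik}\mathbf 1_{\{\alpha_{t-}=i\}}$ is positive. If $\tilde z_{ik}$ is set to zero elsewhere, then (2.6) also holds with the unweighted Euclidean norm of $\tilde z$, and $K$ depends in addition on the smallest positive rate.

**Remark 2.2.** Although the monotonicity conditions are written in [5] for Euclidean vectors, they are used and verified there for random arguments, as above and as in [10]. For deterministic coefficients, the pointwise inequalities imply ours. For random coefficients, testing on nonrandom arguments alone would make the theorem false.

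To see this, let $n=1$, $T=2$, $\Psi_1=1$, $\Phi_1=x_1\operatorname{sgn}W(1)$ and $b_j=-s_j\mathbf 1_{\{t>1\}}y_j$, with all other coefficients zero. All the inequalities hold for nonrandom arguments, with $\mu_1=1$, $\widetilde B_1=\mathbf 1_{\{t>1\}}$, $\widetilde G_1=1$ and the other matrices zero. But a solution would satisfy $y_1(1)=(1-y_1(1))\operatorname{sgn}W(1)$, which is impossible on $\{W(1)<0\}$.

## 3. LQ mixed Stackelberg-zero-sum game with regime switching

We now show how Theorem 2.1 yields the open-loop equilibrium found in [5, Section 3]. This section is not used in the proof of Theorem 2.1. Put
$$\mathbf a=\binom AC,\quad\bar{\mathbf a}=\binom{\bar A}{\bar C},\quad\zeta_j=\binom{y_j}{z_j},\quad U_k=\binom{B_k}{D_k},\quad N_k=U_kR_k^{-1}U_k^\top\quad(k=F,L).$$

**Assumption (G).** For each $u_L$, the upper and lower open-loop values of the followers' game are finite. The matrices $R_F,R_L$ have bounded inverses, $R_L>0$ and $N_F\ge0$. The weights $Q_F,G_F,Q_L,\bar Q_L,G_L,\bar G_L$ are nonnegative, and $\bar Q_F=\bar G_F=0$.

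The Hamiltonian system of the game is (2.1) with $n=1$ and
$$\left\{\begin{aligned}
(b_1,\sigma_1)^\top&=\mathbf ax_1+\bar{\mathbf a}\widehat x_1-N_F\zeta_1-N_L\zeta_2+(b,\sigma)^\top,\\
(b_2,\sigma_2)^\top&=\mathbf ax_2+\bar{\mathbf a}\widehat x_2+N_F\zeta_2,\\
g_1&=-\mathbf a\cdot\zeta_1-\bar{\mathbf a}\cdot\widehat\zeta_1-Q_Fx_1,\\
g_2&=-\mathbf a\cdot\zeta_2-\bar{\mathbf a}\cdot\widehat\zeta_2+Q_Fx_2-Q_Lx_1-\bar Q_L\widehat x_1,\\
\Psi&=(x_0,0),\quad\Phi_1=G_Fx_1,\quad\Phi_2=G_Lx_1+\bar G_L\widehat x_1-G_Fx_2 ,
\end{aligned}\right. \tag{3.1}$$
where $b,\sigma$ are the inhomogeneous terms of (1.1).

**Theorem 3.1.** *Under (G), the Hamiltonian system has exactly one solution in $\mathcal E^2$, and the game (1.1)–(1.2) has exactly one open-loop Stackelberg equilibrium, namely*
$$u_L^*=-R_L^{-1}U_L^\top\zeta_2,\qquad u_F^*=-R_F^{-1}U_F^\top\zeta_1 .$$

*Proof:* See Appendix B. □

## 4. Conclusion and outlook

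Under (A1) and (A2), the two-block system is equivalent to a strongly monotone Lipschitz equation, and its well-posedness follows from Banach's fixed point theorem. We have not considered the Riccati equations or the feedback representations of [5]. The step size in our iteration may be very small because of the exponential weights, so sharper multipliers would be of interest for computation.

## Appendix A

In this appendix, $K$ denotes constants depending only on the parameters listed in Theorem 2.1.

For $v=(\kappa,\eta,\gamma;\xi,\varphi)\in\mathcal D$, let $Sv=(x,y,z,\tilde z)$ be the unique element of $\mathcal E$ with
$$dx=\eta\,dt+\gamma\,dW,\quad x(0)=\kappa;\qquad dy=\varphi\,dt+z\,dW+\tilde z\bullet dM,\quad y(T)=-\xi . \tag{A.1}$$
Explicitly, $y(t)=-\mathbb E[\xi+\int_t^T\varphi\,ds\,|\,\mathcal F_t]$, and $(z,\tilde z)$ represents the martingale $y-\int_0^\cdot\varphi\,ds$. By Doob's inequality and the Itô isometry, the linear map $S:\mathcal D\to\mathcal E$ has norm at most $K$. Note that $x$ depends only on $(\kappa,\eta,\gamma)$, and $(y,z,\tilde z)$ only on $(\xi,\varphi)$. On pairs, $S$ acts blockwise.

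For $\pi\in\mathcal E^2$, evaluate the coefficients along $\pi$ and set
$$F_j(\pi)=(\Psi_j,b_j,\sigma_j;-\Phi_j,g_j),\qquad F=(F_1,F_2).$$
Then (2.1) reads $\pi=SF(\pi)$. By (A1), $F(0)\in\mathcal D^2$, and
$$F(\pi)-F(\pi')\in\mathcal H^2,\qquad\|F(\pi)-F(\pi')\|\le K\|\pi-\pi'\|_{\mathcal E}. \tag{A.2}$$

Define a linear operator on $\mathcal H$, of norm at most $K$, by
$$\mathcal Ih=(y(0),y,z;\,x(T),x),\qquad\text{where }(x,y,z,\tilde z)=Sh .$$
Finally, let $\beta=32L^2$ and $w(t)=e^{(\beta+1)t}$, and define a forward and a backward seminorm on $\mathcal H$:
$$|v|_\to^2=\mathbb E\Big[w(T)|\kappa|^2+\int_0^Tw(T-t)(|\eta|^2+|\gamma|^2)dt\Big],\qquad|v|_\leftarrow^2=\mathbb E\Big[\beta w(T)|\xi|^2+\int_0^Tw(t)|\varphi|^2dt\Big].$$
They satisfy $\|v\|^2\le|v|_\to^2+|v|_\leftarrow^2\le K\|v\|^2$.

**Lemma A.1.** *Let $h\in\mathcal H$ and $(x,y,z,\tilde z)=Sh$. Then $\langle h,\mathcal Ih\rangle=0$, so that $\mathcal I^*=-\mathcal I$. Moreover,*
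$$\beta\,\mathbb E\int_0^Tw(T-t)|x|^2dt\le|h|_\to^2,\qquad\beta\,\mathbb E\int_0^Tw(t)(|y|^2+|z|^2)dt\le|h|_\leftarrow^2 . \tag{A.3}$$

*Proof of Lemma A.1:* Write $h=(\kappa,\eta,\gamma;\xi,\varphi)$, and apply Itô's formula to $x\cdot y$, $w(T-t)|x|^2$ and $w(t)|y|^2$. Since $Sh\in\mathcal E$, the stochastic integrals have mean zero by the Burkholder–Davis–Gundy inequality. Hence
$$\begin{aligned}
-\mathbb E[\xi\cdot x(T)+\kappa\cdot y(0)]&=\mathbb E\int_0^T(\eta\cdot y+\gamma\cdot z+\varphi\cdot x)dt,\\
0&\le w(T)\mathbb E|\kappa|^2+\mathbb E\int_0^Tw(T-t)\big(-(\beta+1)|x|^2+2x\cdot\eta+|\gamma|^2\big)dt,\\
w(T)\mathbb E|\xi|^2&\ge\mathbb E\int_0^Tw(t)\big((\beta+1)|y|^2+2y\cdot\varphi+|z|^2\big)dt .
\end{aligned}$$
The first line says that $\langle h,\mathcal Ih\rangle=0$, and polarization gives $\mathcal I^*=-\mathcal I$. The other two lines give (A.3), because $2x\cdot\eta\le|x|^2+|\eta|^2$ and $2y\cdot\varphi\ge-\beta|y|^2-|\varphi|^2/\beta$. □

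Below, (2.4) and (2.5) are used in integrated form along the chain. To obtain this form, multiply by the $\mathcal F^\alpha_{t-}$-measurable indicator $\mathbf 1_{\{\alpha_{t-}=i\}}$, sum over $i$ and take expectations. At the terminal time, use that $\alpha_T=\alpha_{T-}$ almost surely.

**Lemma A.2.** *There are a linear operator $V$ on $\mathcal H$, with $\|V\|\le K$ and $\langle h,Vh\rangle\ge\|h\|^2$, and a number $0<\theta\le K$, such that the operators $P_j=V+s_j\theta\mathcal I$ have the following property. Suppose that $\pi,\pi'\in\mathcal E^2$ differ only in block $j$, and that $\pi_j-\pi_j'=Sh$ with $h\in\mathcal H$. Then $f=F_j(\pi)-F_j(\pi')$ satisfies*
$$\langle h-f,P_jh\rangle\ge\|h\|^2 . \tag{A.4}$$

*Proof of Lemma A.2:* Put $m=s_j\langle h-f,\mathcal Ih\rangle$. By Lemma A.1 and (2.4),
$$m=-s_j\langle f,\mathcal Ih\rangle\ge\mu_1\mathbb E\Big[(d_j^M)^2+\int_0^T(d_j^B)^2dt\Big]+\nu_1\mathbb E\Big[(d_j^G)^2+\int_0^T(d_j^A)^2dt\Big], \tag{A.5}$$
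where $d_j^M$ is evaluated at time $0$ and $d_j^G$ at time $T$.

Pass from $\pi'$ to $\pi$ by changing first $x_j$ and then $(y_j,z_j)$. This splits $f$ as $p+q$, where
$$p=(0,\Delta_j^xb_j,\Delta_j^x\sigma_j;\,0,\Delta_j^{yz}g_j),\qquad q=(\Delta_j\Psi_j,\Delta_j^{yz}b_j,\Delta_j^{yz}\sigma_j;\,-\Delta_j\Phi_j,\Delta_j^xg_j).$$
By (A1), every increment satisfies $\mathbb E|\Delta\Gamma|^2\le4L^2\mathbb E|\Delta\Theta|^2$ at each time. Since $4L^2/\beta=1/8$, (A.3) gives
$$|p|_\to^2\le\tfrac18|h|_\to^2,\qquad|p|_\leftarrow^2\le\tfrac18|h|_\leftarrow^2 . \tag{A.6}$$

Suppose first that $\mu_1>0$. By (2.2) and (A.5), $|q|_\to^2\le2w(T)\mu_1^{-3}m$. The last two components of $q$ are caused only by the change of $x_j$, which depends only on the first three components of $h$. So (A1) and the boundedness of $S$ give $|q|_\leftarrow^2\le K|h|_\to^2$. Thus, for a constant $1\le c\le K$ independent of $j,\pi,\pi'$,
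$$|q|_\to^2\le cm,\qquad|q|_\leftarrow^2\le c|h|_\to^2 . \tag{A.7}$$
If instead $\nu_1>0$, then (2.2) and (A.5) give $|q|_\leftarrow^2\le\beta w(T)(K_0')^2\nu_1^{-1}m$, while (A1) and the boundedness of $S$ give $|q|_\to^2\le K|h|_\leftarrow^2$. This is (A.7) with the arrows exchanged, and in that case we exchange them in the next definition too.

Introduce the equivalent Hilbert norm
$$|v|_*^2=8c\,|v|_\to^2+|v|_\leftarrow^2\ \ge\ \|v\|^2,$$
and define $V$ by $\langle u,Vv\rangle=4\langle u,v\rangle_*$. Thus $V$ multiplies each component by a deterministic weight. By (A.6) and (A.7), $|p|_*^2\le\frac18|h|_*^2$ and $|q|_*^2\le8c^2m+\frac18|h|_*^2$. Hence $|f|_*^2\le\frac12|h|_*^2+16c^2m$, and
$$\langle h-f,Vh\rangle\ge2|h|_*^2-2|f|_*^2\ge\|h\|^2-32c^2m .$$
By the definition of $m$, this is (A.4) with $\theta=32c^2$. □

*Proof of Theorem 2.1:*

**Step 1. Change of unknown.** The affine space $\mathcal A=F(0)+\mathcal H^2\subset\mathcal D^2$ is complete for the distance $\|v-v'\|$. By (A.2), it contains every value of $F$, and
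$$\mathcal R(v)=v-F(Sv)$$
is a $K$-Lipschitz map from $\mathcal A$ to $\mathcal H^2$. The relations $v=F(\pi)$ and $\pi=Sv$ give a bijection between the solutions of (2.1) and the zeros of $\mathcal R$.

**Step 2. The multiplier.** For $v,v'\in\mathcal A$, put $h=v-v'$ and $r=\mathcal R(v)-\mathcal R(v')$. Pass from $Sv'$ to $Sv$ one block at a time. This gives
$$r_j=h_j-f_j-e_j,$$
where $f_j$ is the increment of $F_j$ caused by block $j$, and $e_j$ is the increment caused by the other block. Lemma A.2 and Young's inequality yield
$$\langle r_j,P_jh_j\rangle\ge\tfrac12\|h_j\|^2-\tfrac12\|P_j\|^2\|e_j\|^2 .$$
By (A.2), $\|e_2\|\le K\|h_1\|$. To bound $e_1$, put $m_0=\langle r_1,\mathcal Ih_2\rangle+\langle r_2,\mathcal Ih_1\rangle$. Since $\langle h_1,\mathcal Ih_2\rangle+\langle h_2,\mathcal Ih_1\rangle=0$, conditions (2.5) and (2.3) give
$$\begin{aligned}
m_0&=\mathbb E\Big[-\Delta\Psi\cdot\Lambda\Delta\mathbf y(0)+\Delta\Phi\cdot\Lambda\Delta\mathbf x(T)-\int_0^T\Delta\Gamma\cdot\Lambda\Delta\Theta\,dt\Big]\\
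&\ge\mu_2\,\mathbb E\Big[(\ell^M)^2+(\ell^G)^2+\int_0^T(\ell^L)^2dt\Big]\ \ge\ \mu_2K_0^{-2}\|e_1\|^2 .
\end{aligned}$$
Therefore, for a constant $0<c_0\le K$ independent of $v,v'$,
$$\langle r_1,P_1h_1\rangle+c_0m_0\ge\tfrac12\|h_1\|^2,\qquad\langle r_2,P_2h_2\rangle\ge\tfrac12\|h_2\|^2-c_0\|h_1\|^2 .$$
Multiply the first inequality by $a=1+2c_0$ and add the second. In terms of the operator
$$P=\begin{pmatrix}aV&0\\0&V\end{pmatrix}+\begin{pmatrix}a\theta\,\mathcal I&ac_0\,\mathcal I\\ac_0\,\mathcal I&-\theta\,\mathcal I\end{pmatrix} \tag{A.8}$$
on $\mathcal H^2$, the result is
$$\big\langle\mathcal R(v)-\mathcal R(v'),\,P(v-v')\big\rangle\ge\tfrac12\|v-v'\|^2\qquad\text{for all }v,v'\in\mathcal A . \tag{A.9}$$
The second summand in (A.8) is skew-adjoint. Hence $\langle u,Pu\rangle\ge\|u\|^2$ for all $u\in\mathcal H^2$, and $P^*$ is injective.

**Step 3. Existence and uniqueness.** Let $\rho\ge1$ be a Lipschitz constant of $P^*\mathcal R$, and let $\varepsilon=1/(2\rho^2)$. The map
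$$\mathcal T(v)=v-\varepsilon P^*\mathcal R(v)$$
sends $\mathcal A$ into itself. Expanding the square and using (A.9), we get
$$\|\mathcal T(v)-\mathcal T(v')\|^2\le(1-\varepsilon+\varepsilon^2\rho^2)\|v-v'\|^2=\Big(1-\frac1{4\rho^2}\Big)\|v-v'\|^2 .$$
So $\mathcal T$ has exactly one fixed point, to which its iterates converge geometrically. Since $P^*$ is injective, the fixed points of $\mathcal T$ are the zeros of $\mathcal R$. By Step 1, (2.1) has exactly one solution $\pi$.

**Step 4. Stability.** Let $F'$ be the map associated with the primed coefficients, so that $\pi'=SF'(\pi')$. Put
$$\delta=SF(\pi')-\pi'=S\big(F(\pi')-F'(\pi')\big).$$
Since $S$ is bounded on $\mathcal D$, we have $\|\delta\|_{\mathcal E}^2\le K\mathbb E[\mathcal J]$. Take $v=F(\pi)$ and $v'=F(\pi')$, both in $\mathcal A$. Then $\mathcal R(v)=0$ and $\mathcal R(v')=F(\pi')-F(\pi'+\delta)$. By (A.9) and (A.2),
$$\|v-v'\|\le2\|P\|\,\|\mathcal R(v')\|\le K\|\delta\|_{\mathcal E}.$$
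As $\pi-\pi'=S(v-v')+\delta$, estimate (2.6) follows. □

## Appendix B

*Proof of Theorem 3.1:* We follow the verification and the variational argument of [5].

**Step 1. The Hamiltonian system.** Take $\mu_1=0$ and $\nu_1=\mu_2=1$. Let $\widetilde G_1=\sqrt{G_F}$, $\widetilde A_1=\sqrt{Q_F}$ and $\widetilde L_2\Theta_2=N_L^{1/2}\zeta_2$, and let all other matrices in (A2) be zero. Boundedness of the coefficients gives (A1), (2.2) and (2.3).

In (2.4) and (2.5), the terms containing $\mathbf a$ and $\bar{\mathbf a}$ cancel, because $\mathbb E_t[\widehat XY]=\mathbb E_t[X\widehat Y]$. What remains is
$$\begin{aligned}
s_j\mathbb E_t[\Delta_j\Gamma_j\cdot\Delta\Theta_j]&=-\mathbb E_t\big[Q_F|\Delta x_j|^2+\Delta\zeta_j\cdot N_F\Delta\zeta_j\big],\\
\mathbb E_t[\Delta\Gamma\cdot\Lambda\Delta\Theta]&=-\mathbb E_t\big[\Delta\zeta_2\cdot N_L\Delta\zeta_2+Q_L|\Delta x_1|^2+\bar Q_L|\Delta\widehat x_1|^2\big],\\
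s_j\Delta_j\Phi_j\cdot\Delta x_j&=G_F|\Delta x_j|^2,\\
\mathbb E_T[\Delta\Phi\cdot\Lambda\Delta\mathbf x]&=\mathbb E_T\big[G_L|\Delta x_1|^2+\bar G_L|\Delta\widehat x_1|^2\big].
\end{aligned}$$
Since $\Psi$ is constant, (A2) holds and Theorem 2.1 applies.

**Step 2. The followers.** Fix $u_L$, and let (H) be the first block of the Hamiltonian system with $-N_L\zeta_2$ replaced by $U_Lu_L$. Apply Step 1 with $N_L,Q_L,\bar Q_L,G_L,\bar G_L$ replaced by zero and with $U_Lu_L$ added to $(b,\sigma)^\top$. The two blocks then do not interact, so (H) is uniquely solvable. Replacing $N_F$ by zero as well and adding $U_Fu_F$ shows that, for any $u_F$, the state equation (1.1) and the backward equation of (H) are uniquely solvable.

Itô's formula for the product of $y_1$ and a variation of the state shows that the gradient of $J_F$ in $u_F$ is $R_Fu_F+U_F^\top\zeta_1$. Thus the stationary points of $J_F$ correspond to the solutions of (H), and there is exactly one.

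The quadratic functional $J_F$ is convex in $u_{F,1}$, since otherwise the lower value would be $-\infty$. It is concave in $u_{F,2}$, since otherwise the upper value would be $+\infty$. Its saddle points are therefore exactly its stationary points.

**Step 3. The leader.** The solution of (H) is affine in $u_L$, so $J_L$ is a strictly convex quadratic functional of $u_L$ along the followers' response. For $u_L=u_L^*$, this solution is the first block of the solution found in Step 1.

Let $(\delta x_1,\delta y_1)$ be its variation in a direction $\delta u_L$. Itô's formula for $y_2\,\delta x_1+x_2\,\delta y_1$, with the same cancellations as in Step 1, gives
$$\mathbb E\Big[\big(G_Lx_1(T)+\bar G_L\widehat x_1(T)\big)\delta x_1(T)+\int_0^T(Q_Lx_1+\bar Q_L\widehat x_1)\delta x_1\,dt\Big]=\mathbb E\int_0^TU_L^\top\zeta_2\cdot\delta u_L\,dt .$$
Hence the first variation of $J_L$ at $u_L^*$ is $\mathbb E\int_0^T(R_Lu_L^*+U_L^\top\zeta_2)\cdot\delta u_L\,dt=0$. By strict convexity, $u_L^*$ is the unique minimizer. □
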